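\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\par\noindent\textbf{Proof.}\ }{\hfill$\blacksquare$\par\medskip}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Transient Envelope of\\ Discrete Adaptive Control Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive control allocator can enlarge the error caused by an actuator fault before removing it. This paper determines exactly how large the error can become for the discrete allocator of Tohidi and Yildiz. There are at least two control axes, the fault is constant, measurements are noise-free, and the commands are limited in amplitude but not in rate. The closure of the set of all allocation errors is shown to be the solution set of one linear matrix inequality, which also gives the peak deflection of every actuator. For a scalar adaptation rate, the square of the worst overshoot factor over all dimensions is $(\ln\kappa)/2\pi+O(1)$, where $\kappa$ is the condition number of the gain matrix $B\Lambda B^T$. If, in addition, $B$ has orthonormal rows and the allocator is initialized and normalized with the nominal model, two sharp thresholds appear. A remaining effectiveness of $7.10\ldots\%$ guarantees that the error never exceeds the worst-case error of the fixed pseudo-inverse, and $2.82\ldots\%$ guarantees that the produced moment never opposes the command.
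\end{abstract}

\section{Introduction}
Redundant actuators allow a vehicle to keep producing the required forces and moments after a fault. The task of sharing a command among them is given to a control allocator, which may be built on a pseudo-inverse \cite{Alw08}, on online optimization \cite{Bod02}, or on a dynamic update law \cite{TjoJoh08}; see \cite{JohFos13} for a survey. When the remaining effectiveness of the actuators is unknown, the allocation matrix itself can be adapted. This is done in continuous time in \cite{TohYil20} and in discrete time by Tohidi and Yildiz \cite{TohYil21}, where boundedness and convergence of the error are studied and the size of the transient is examined by simulation.

Earlier work on adaptive transients is mainly of three kinds. Upper bounds are derived from passivity, small gain or Lyapunov arguments \cite{ZanBit94,TohYil20}. Architectures are modified so that these bounds improve \cite{CaoHov08,Gib13}. Finally, tight worst-case results are available for the error energy of gradient laws \cite{Has96,SayRup96} and for their decay rate under persistent excitation \cite{Chi21}. These results do not determine the largest instantaneous error, which decides whether an actuator reaches its limit or a moment is produced in the wrong direction.

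The structure of the allocator in \cite{TohYil21} makes this question nontrivial. The plant applies the matrix $B\Lambda$, where $\Lambda$ is the unknown effectiveness, whereas the update feeds the error back through $B^T$. The $r$ control axes therefore learn from one command signal at different speeds, given by the eigenvalues of $B\Lambda B^T$. For a scalar adaptation rate and equal speeds, the gain from command to error cannot increase. For unequal speeds, a Lyapunov function of the usual trace form bounds its growth by a factor of $\sqrt r$ at best, and does not tell whether any growth occurs.

In this paper, we ask how much worse adaptation can make the allocation before making it better. For a constant fault, exact measurements, $r\geq2$ and amplitude-limited commands, the closure of the set of all command--error pairs is determined (Theorem \ref{thm:main}). For a scalar adaptation rate, it follows that overshoot is possible whenever the speeds are unequal, but obeys a sharp bound that does not depend on $r$ (Theorem \ref{thm:over}). For an orthonormalized design, the fault levels at which adaptation can become harmful, and at which it can reverse a command, are found exactly (Theorem \ref{thm:thr}). We are not aware of an earlier exact description of this kind for a multivariable adaptive law.

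The tools come from other fields. A full-amplitude adaptation step turns out to have the form of a step of the generalized Schur algorithm \cite{KaiSay95,Han06}. The worst-case commands are obtained from Pick's interpolation theorem and the lattice factorization of lossless filters \cite{Vai93,Alp14}. The quadratic program that gives the overshoot is the one that defines maximum diversity in \cite{LeiMec16}.

Section \ref{sec:2} fixes the notation and Section \ref{sec:3} states the problem. The envelope is derived in Section \ref{sec:4} and evaluated in Section \ref{sec:5}. Section \ref{sec:6} treats the closed loop, Section \ref{sec:7} gives examples, and Section \ref{sec:8} is a summary.

\section{NOTATIONS}\label{sec:2}
The Euclidean norm of a vector and the spectral norm of a matrix are written $\|\cdot\|$. For symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semi-definite. Inequalities between vectors are element-wise, $\mathbf 1$ is the vector of ones, and $D_y=\diag(y)$. The Hilbert space of real square summable sequences is $\mathcal L_2$. For $t\in\mathbb R$, define the unit vector
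\begin{equation}\label{eq:phi}
\varphi_t=\sech t\,\big(1,\tanh t,\tanh^2t,\ldots\big)\in\mathcal L_2,\qquad\text{so that}\quad\langle\varphi_s,\varphi_t\rangle=\sech(s-t).
\end{equation}
Three classical results are used.

\begin{thm}\label{thm:classic}
(i) (Douglas) If $X$ and $F$ are real matrices with $XX^T\preceq FF^T$, then $X=FU$ for a real matrix $U$ with $\|U\|\leq1$.

\noindent(ii) (Pick) Let $\zeta_1,\ldots,\zeta_d\in(-1,1)$ be distinct and let $g_1,\ldots,g_d\in\mathbb R$. If $[(1-g_ig_j)/(1-\zeta_i\zeta_j)]\succeq0$, there is an analytic function $g$ on the open unit disc with $|g|\leq1$ and $g(\zeta_i)=g_i$.

\noindent(iii) (Fej\'er--Riesz) If a real polynomial $g$ satisfies $|g|\leq1$ on the unit circle, there is a real polynomial $b$ with $|g|^2+|b|^2=1$ on the unit circle.
\end{thm}
\begin{proof}
See \cite{Dou66}, \cite[Chapter I]{Gar07} and \cite[Section 6.1]{Dau92}, respectively.
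\end{proof}

\section{PROBLEM STATEMENT}\label{sec:3}
The over-actuated plant is
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+B_vB\Lambda u(k),
\end{equation}
where $u\in\mathbb R^m$, the known matrix $B\in\mathbb R^{r\times m}$ has rank $r$, and $\Lambda$ is an unknown constant diagonal matrix with diagonal elements in $(0,1]$. The instant $k=0$ may be taken as the time of the fault. Let
\[
M=B\Lambda B^T
\]
have eigenvalues $0<\mu_1\leq\cdots\leq\mu_r$, and let $\kappa=\mu_r/\mu_1$. Given a command $v(k)\in\mathbb R^r$, the allocation error is $e(k)=B\Lambda u(k)-v(k)$. The allocator of \cite{TohYil21} is
\begin{equation}\label{eq:law}
u(k)=\theta^T(k)v(k),\qquad
\theta(k+1)=\theta(k)-\frac{\Gamma v(k)e^T(k)B}{1+\bar\mu\,v^T(k)\Gamma v(k)},
\end{equation}
where $\theta\in\mathbb R^{r\times m}$, $\Gamma=\Gamma^T\succ0$ and $\bar\mu\geq\mu_r$.

\begin{rem}
In \cite{TohYil21}, $\bar\mu=\mu_r$. Any upper bound is allowed here, such as the known value $\|B\|^2$. The auxiliary state and the reference models of \cite{TohYil21} do not enter (\ref{eq:law}), and are therefore not needed.
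\end{rem}

\begin{assumption}\label{as:1}
The number of axes satisfies $r\geq2$. For a given $\rho>0$, the admissible command sequences are all those with $v^T(k)\Gamma v(k)\leq\rho^2$ for every $k$.
\end{assumption}

The problem is to find, for given $\Lambda$ and $\theta(0)$, the closure of the set of pairs $(v(k),e(k))$ over all instants $k$ and all admissible command sequences.

\section{THE TRANSIENT ENVELOPE}\label{sec:4}
Define
\begin{equation}\label{eq:defs}
E(k)=B\Lambda\theta^T(k)-I_r,\qquad X(k)=\rho E(k)\Gamma^{-1/2},\qquad w(k)=\rho^{-1}\Gamma^{1/2}v(k),
\end{equation}
so that $e=Ev=Xw$, and admissibility means $\|w\|\leq1$. Define also
\begin{equation}\label{eq:Z}
h=\frac{\rho^2}{1+\bar\mu\rho^2},\qquad Z=I_r-hM.
\end{equation}
The matrix $Z$ is symmetric, with eigenvalues $z_i=1-h\mu_i\in(0,1)$. Write $w(k)=sq$, where $\|q\|=1$ and $0\leq s\leq1$. Transposing the update in (\ref{eq:law}) and using (\ref{eq:defs}) gives
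\begin{equation}\label{eq:X}
X(k+1)=X(k)-\alpha(I_r-Z)X(k)qq^T,\qquad
\alpha=\frac{s^2(1+\bar\mu\rho^2)}{1+\bar\mu\rho^2s^2}\in[s^2,1].
\end{equation}
In particular, a full-amplitude command $w=q$ applies the linear map
\begin{equation}\label{eq:T}
T_q(X)=X(I_r-qq^T)+ZXqq^T.
\end{equation}
For a matrix or vector $Y$ with $r$ rows, the controllability Gramian of $(Z,Y)$ is
\begin{equation}\label{eq:G}
G(Y)=\sum_{j=0}^\infty Z^jYY^TZ^j,\qquad\text{and satisfies}\quad G(Y)-ZG(Y)Z=YY^T.
\end{equation}
It serves as a matrix-valued Lyapunov function.

\begin{thm}\label{thm:lyap}
For every admissible command sequence,
\begin{equation}\label{eq:lyap}
G(X(k+1))\preceq G(X(k))-e(k)e^T(k),
\end{equation}
with equality whenever $\|w(k)\|=1$.
\end{thm}
\begin{proof}
Let $X=X(k)$, $x=Xq$ and $x'=(1-\alpha)x+\alpha Zx$. By (\ref{eq:X}), $X(k+1)=X(I_r-qq^T)+x'q^T$, and hence
\begin{align*}
X(k+1)X^T(k+1)&=XX^T-xx^T+x'x'^T\\
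&=XX^T-\alpha(xx^T-Zxx^TZ)-\alpha(1-\alpha)(x-Zx)(x-Zx)^T.
\end{align*}
Drop the last term, multiply by $Z^j$ on both sides, and sum over $j$. The middle term telescopes, which gives $G(X(k+1))\preceq G(X)-\alpha xx^T$. Since $e(k)=sx$ and $\alpha\geq s^2$, (\ref{eq:lyap}) follows. If $s=1$, then $\alpha=1$ and each step is an equality.
\end{proof}

Theorem \ref{thm:lyap} is a matrix form of the energy relations for gradient laws \cite{SayRup96}, and its equality case is the generator recursion of \cite{KaiSay95}. It confines the error to the compact set
\begin{equation}\label{eq:Y}
\mathcal Y=\{y\in\mathbb R^r:\ G(y)\preceq G(X(0))\}.
\end{equation}
The main result is the converse: the allocator obeys no other restriction, and every such error can accompany a command in any direction.

\begin{thm}\label{thm:main}
Consider the allocator (\ref{eq:law}) under Assumption \ref{as:1}. The closure of the set of all pairs $(w(k),e(k))$ is
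\begin{equation}\label{eq:pairs}
\big\{(w,\|w\|y):\ \|w\|\leq1,\ y\in\mathcal Y\big\}.
\end{equation}
Moreover, for every $y\in\mathcal Y$ and every unit vector $q$, finite sequences of full-amplitude commands bring $X(k)$ arbitrarily close to $yq^T$.
\end{thm}
\begin{proof}
For a unit vector $q$, we have $Xqq^TX^T\preceq XX^T$. Thus $G(X(k)q)\preceq G(X(k))\preceq G(X(0))$, and every pair belongs to the closed set (\ref{eq:pairs}). The reverse inclusion follows from the last statement of the theorem, by applying the command $w=sq$ when $X(k)$ is close to $yq^T$.

To prove that statement, let $\mathcal R$ be the closure of the set of matrices obtained from $X(0)$ by finitely many maps (\ref{eq:T}). It is invariant under every $T_q$, and it is compact because its elements satisfy $XX^T\preceq G(X(0))$. Fix $y\in\mathcal Y$.

\emph{Step 1: Reduction to rank one.} The set $\{X\in\mathcal R:G(X)\succeq G(y)\}$ is compact and contains $X(0)$. Let $X$ minimize $\tr G(X)$ on this set, and put $\Delta=G(X)-G(y)\succeq0$. By (\ref{eq:G}),
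\[
XX^T=\Delta+yy^T-Z\Delta Z\preceq\Delta+yy^T.
\]
Theorem \ref{thm:classic}(i), with $F=[\Delta^{1/2}\ \ y]$, gives $X=\Delta^{1/2}U_1+yc^T$ with $\|U_1\|\leq1$ and $c\in\mathbb R^r$. Let $q$ be any unit vector orthogonal to $c$. Then $Xq=\Delta^{1/2}U_1q$, so $Xqq^TX^T\preceq\Delta$. By the equality case of Theorem \ref{thm:lyap},
\[
G(T_q(X))=G(X)-Xqq^TX^T\succeq G(y).
\]
Minimality forces $Xq=0$. Hence $X$ vanishes on a subspace of dimension at least $r-1$, and there are a vector $x$ and a unit vector $q_0$ such that
\begin{equation}\label{eq:rank1}
xq_0^T\in\mathcal R,\qquad G(x)\succeq G(y).
\end{equation}

\emph{Step 2: Rotation of the right factor.} We show that if $\xi q^T\in\mathcal R$ for one unit vector $q$, then $\xi q'^T\in\mathcal R$ for every unit vector $q'$. For a unit vector $n$,
\[
T_n^N(Y)=Y(I_r-nn^T)+Z^NYnn^T\longrightarrow Y(I_r-nn^T)\quad\text{as }N\to\infty.
\]
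Thus $\mathcal R$ is invariant under right multiplication by $I_r-nn^T$. In a plane containing $q$ and $q'$, divide the angle $\phi$ between them into $N$ equal parts. Projecting successively onto the $N$ resulting lines, with normals $n$ taken in that plane, gives $\cos^N(\phi/N)\,\xi q'^T\in\mathcal R$. The claim follows as $N\to\infty$.

\emph{Step 3: Lossless polynomials.} For a polynomial $f(z)=\sum_{j=0}^df_jz^j$ with $f_j\in\mathbb R^r$, let $Y_f=\sum_jZ^jxf_j^T$. We show that
\begin{equation}\label{eq:lossless}
f(1)=q_0\ \text{ and }\ \|f(z)\|=1\text{ for }|z|=1\qquad\Longrightarrow\qquad Y_f\in\mathcal R.
\end{equation}
The argument is the degree reduction used for lossless filters \cite{Vai93}. With $V_q(z)=I_r-qq^T+zqq^T$, (\ref{eq:T}) gives $T_q(Y_f)=Y_{V_qf}$. For $d=0$, (\ref{eq:lossless}) follows from (\ref{eq:rank1}). Let $d\geq1$ and $f_d\neq0$. The coefficient of $z^d$ in the identity $f^T(1/z)f(z)=1$ shows that $f_0^Tf_d=0$. Take $q=f_d/\|f_d\|$ and $\tilde f(z)=V_q(1/z)f(z)$. The coefficients of $z^{-1}$ and $z^d$ in $\tilde f$ are $qq^Tf_0=0$ and $(I_r-qq^T)f_d=0$, so $\tilde f$ is a polynomial of degree less than $d$. It satisfies the hypotheses of (\ref{eq:lossless}), because $V_q$ is unitary on the circle and $V_q(1)=I_r$. By induction $Y_{\tilde f}\in\mathcal R$, and therefore $Y_f=T_q(Y_{\tilde f})\in\mathcal R$.

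Now let $g$ be a real polynomial with $|g|\leq1$ on the circle, and take $b$ from Theorem \ref{thm:classic}(iii). Since $r\geq2$ and $g(1)^2+b(1)^2=1$, there are orthonormal vectors $q_1,q_2$ with $g(1)q_1+b(1)q_2=q_0$. Applying (\ref{eq:lossless}) to $f(z)=g(z)q_1+z^Nb(z)q_2$ gives
\[
g(Z)xq_1^T+Z^Nb(Z)xq_2^T\in\mathcal R.
\]
Letting $N\to\infty$ and using Step 2, we obtain
\begin{equation}\label{eq:gZ}
g(Z)xq^T\in\mathcal R\quad\text{for every unit vector }q.
\end{equation}

\emph{Step 4: Interpolation.} If $x=0$, then $y=0$ by (\ref{eq:rank1}), and the proof is complete. Otherwise, write $x=\sum_ix_i$, where the $x_i$ are nonzero eigenvectors of $Z$ with distinct eigenvalues $\zeta_i$. Since $yy^T\preceq G(x)$, the vector $y$ lies in the span of the $x_i$, say $y=\sum_ig_ix_i$. Then
\[
0\preceq G(x)-G(y)=\sum_{i,j}\frac{1-g_ig_j}{1-\zeta_i\zeta_j}\,x_ix_j^T.
\]
The $x_i$ are linearly independent, so Theorem \ref{thm:classic}(ii) provides an analytic $g$ with $|g|\leq1$ and $g(\zeta_i)=g_i$. Replacing $g(z)$ by $(g(z)+\overline{g(\bar z)})/2$ makes its Taylor coefficients real. The Fej\'er means $g^{[N]}$ of its Taylor series are real polynomials, bounded by one on the circle, which converge to $g$ at each $\zeta_i$. Hence $g^{[N]}(Z)x\to y$, and (\ref{eq:gZ}) gives $yq^T\in\mathcal R$ for every unit vector $q$.
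\end{proof}

\begin{rem}\label{rem:lmi}
In an orthonormal eigenbasis of $M$, $G(y)=D_y\Sigma D_y$, where $\Sigma=[1/(1-z_iz_j)]\succeq0$. Therefore, $y\in\mathcal Y$ if and only if
\[
\begin{bmatrix}G(X(0))&D_y\Sigma^{1/2}\\ \Sigma^{1/2}D_y&I_r\end{bmatrix}\succeq0,
\]
which is a linear matrix inequality in $y$. In particular, the envelope is convex.
\end{rem}

The peak deflections follow. Let $\theta_\star^T=\theta^T(0)-B^TM^{-1}E(0)$, which is a right inverse of $B\Lambda$.

\begin{thm}\label{thm:act}
Under Assumption \ref{as:1}, for every $c\in\mathbb R^m$, the supremum of $c^Tu(k)$ over all instants and admissible command sequences is
\begin{equation}\label{eq:act}
\rho\,\|\Gamma^{-1/2}\theta_\star c\|+\max_{y\in\mathcal Y}c^TB^TM^{-1}y.
\end{equation}
\end{thm}
\begin{proof}
By (\ref{eq:law}), $\theta^T(k)-B^TM^{-1}E(k)$ is constant. Hence $u=\rho\theta_\star^T\Gamma^{-1/2}w+B^TM^{-1}e$. By Theorem \ref{thm:main}, the two terms can be maximized independently, with $\|w\|=1$.
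\end{proof}

When $c$ is a coordinate vector, the first term of (\ref{eq:act}) is the travel that the actuator needs under the exact allocation $\theta_\star$. The second, a semi-definite program, is the additional travel required by adaptation.

\section{OVERSHOOT AND FAULT THRESHOLDS}\label{sec:5}
In this section, $\Gamma=\gamma I_r$ with $\gamma>0$, so that $X$ is a constant multiple of $E$. By Theorem \ref{thm:main}, the peak relative error is
\begin{equation}\label{eq:Pi}
\Pi:=\sup\frac{\|e(k)\|}{\|v(k)\|}=\max\{\|y\|:\ G(y)\preceq G(E(0))\},
\end{equation}
where the supremum is over admissible sequences and instants with $v(k)\neq0$. Without adaptation, it would be $\|E(0)\|$. Define
\begin{equation}\label{eq:K}
t_i=\artanh z_i=\frac12\ln\frac{2-h\mu_i}{h\mu_i},\qquad K=[\sech(t_i-t_j)]\in\mathbb R^{r\times r}.
\end{equation}

\begin{thm}\label{thm:qp}
Let Assumption \ref{as:1} hold and $\Gamma=\gamma I_r$. Suppose that, in some orthonormal basis, $M=\diag(\mu_i)$ and $E(0)E^T(0)=D_a^2$ with $a\geq0$. Then
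\begin{equation}\label{eq:qp}
\Pi^2=\max_{p\geq0}\ \big(2a^Tp-p^TKp\big).
\end{equation}
\end{thm}
\begin{proof}
After multiplication by $\diag(\sech t_i)$ on both sides, the constraint in (\ref{eq:Pi}) becomes
\begin{equation}\label{eq:DKD}
D_yKD_y\preceq D_a^2.
\end{equation}
A maximizer $p$ in (\ref{eq:qp}) exists, since $p^TKp\geq\|p\|^2$ for $p\geq0$. It satisfies $Kp\geq a$, with equality on $\mathcal I=\{i:p_i>0\}$. The maximum is therefore $a^Tp=p^TKp$.

Let $y$ satisfy (\ref{eq:DKD}). Then $|y_i|\leq a_i$, so $y_i=a_i\eta_i$, where $\eta_i=0$ is chosen if $a_i=0$. It follows that $D_\eta KD_\eta\preceq I_r$. Since $K\succeq0$ by (\ref{eq:phi}), this means $\|D_\eta K^{1/2}\|\leq1$. Hence
\[
\|y\|^2=\|D_\eta a\|^2\leq\|D_\eta Kp\|^2\leq p^TKp.
\]
Conversely, take $y_i=\sqrt{a_ip_i}$. For every $\xi\in\mathbb R^r$, since $K_{ij}>0$,
\[
\xi^TD_yKD_y\xi\leq\sum_{i,j\in\mathcal I}K_{ij}\frac{a_ip_j\xi_i^2+a_jp_i\xi_j^2}{2}=\sum_{i\in\mathcal I}a_i(Kp)_i\xi_i^2\leq\xi^TD_a^2\xi.
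\]
Thus $y$ satisfies (\ref{eq:DKD}), and $\|y\|^2=a^Tp$.
\end{proof}

Upper bounds for (\ref{eq:qp}) are obtained as follows. For any real numbers $t_i$ and any $f\in\mathcal L_2$,
\begin{equation}\label{eq:cert}
\langle f,\varphi_{t_i}\rangle\geq a_i\ \text{ for all }i\qquad\Longrightarrow\qquad\max_{p\geq0}\big(2a^Tp-p^TKp\big)\leq\|f\|^2.
\end{equation}
Indeed, with $f_p=\sum_ip_i\varphi_{t_i}$, the objective is at most $2\langle f,f_p\rangle-\|f_p\|^2\leq\|f\|^2$.

\subsection{Overshoot}
The overshoot factor $\Omega$ is the supremum of $\Pi/\|E(0)\|$ over all initial conditions with $E(0)\neq0$. Let $L=t_1-t_r$. Since $0<h\mu_r<1$,
\begin{equation}\label{eq:L}
\exp(2L)=\frac{2\kappa-h\mu_r}{2-h\mu_r}\in[\kappa,\,2\kappa-1].
\end{equation}

\begin{thm}\label{thm:over}
Let Assumption \ref{as:1} hold and $\Gamma=\gamma I_r$.

\noindent(i) $\Omega^2=\max_{p\geq0}(2\,\mathbf 1^Tp-p^TKp)$, and $\Pi=\Omega\|E(0)\|$ whenever $E(0)$ is a multiple of $I_r$.

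\noindent(ii) The overshoot factor satisfies
\begin{equation}\label{eq:over}
\frac{2}{1+\sech L}\leq\Omega^2\leq\frac L\pi+2-\frac2\pi.
\end{equation}
The lower bound is an equality if $\cosh L\leq2+\sqrt5$, and in particular if $\kappa\leq35$.

\noindent(iii) The supremum of $\Omega^2$ over all dimensions and all data with a given $\kappa>1$ lies between $(\ln\kappa)/2\pi$ and $(\ln\kappa)/2\pi+3/2$.
\end{thm}
\begin{proof}
(i) We have $G(E(0))\preceq\|E(0)\|^2G(I_r)$, with equality for multiples of $I_r$. Now apply (\ref{eq:Pi}) and Theorem \ref{thm:qp} with $a=\mathbf 1$.

(ii) The lower bound follows from $p_1=p_r=1/(1+\sech L)$, the other elements being zero. Since $K$ depends only on differences, the $t_i$ may be translated when (\ref{eq:cert}) is applied.

First place them in $[0,L]$. Let $\nu$ be the measure with density $1/\pi$ on $[0,L]$ and an additional mass $1/2$ at each end point, and let $f=\int\varphi_s\,d\nu(s)$. For $t\geq0$, $\int_0^t\sech s\,ds=\pi/2-\arcsin(\sech t)$. Hence, on $[0,L]$,
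\[
\langle f,\varphi_t\rangle=1+\psi(t)+\psi(L-t),\qquad\psi(t)=\tfrac12\sech t-\tfrac1\pi\arcsin(\sech t).
\]
The inequalities $x\leq\arcsin x\leq\pi x/2$ on $[0,1]$ give $0\leq\psi(t)\leq(\frac12-\frac1\pi)\sech t$. Thus (\ref{eq:cert}) applies, and since $\psi(0)=0$,
\[
\Omega^2\leq\int\langle f,\varphi_t\rangle\,d\nu(t)=1+\frac L\pi+\psi(L)+\frac2\pi\int_0^L\psi(t)\,dt\leq\frac L\pi+2-\frac2\pi.
\]

Next place the $t_i$ in $[-L/2,L/2]$ and take $f=(\varphi_{-L/2}+\varphi_{L/2})/(1+\sech L)$, for which $\|f\|^2=2/(1+\sech L)$. With $c=\cosh(L/2)$ and $x=\cosh t\in[1,c]$,
\[
\langle f,\varphi_t\rangle=\frac{(2c-1/c)x}{x^2+c^2-1}=1+\frac{(c-x)(x-c+1/c)}{x^2+c^2-1}.
\]
This is at least one if $c-1/c\leq1$, which is equivalent to $\cosh L\leq2+\sqrt5$. For $\kappa\leq35$, (\ref{eq:L}) gives $\cosh L\leq35/\sqrt{69}<2+\sqrt5$.

(iii) The upper bound follows from (\ref{eq:L}), (\ref{eq:over}) and $(\ln2)/2\pi+2-2/\pi<3/2$. For the lower bound, note that any eigenvalues in $(0,1]$ are realized by
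\begin{equation}\label{eq:pairB}
B=\tfrac1{\sqrt2}[I_r\ \ I_r],\qquad\Lambda=\diag(\mu_1,\ldots,\mu_r,\mu_1,\ldots,\mu_r).
\end{equation}
Fix $h$, $\mu_1=1/\kappa$ and $\mu_r=1$, space the $t_i$ equally, and take $p_i=L/(\pi r)$. As $r\to\infty$, the objective in (i) tends to
\[
\frac{2L}\pi-\frac1{\pi^2}\int_0^L\!\!\int_0^L\sech(s-t)\,ds\,dt\geq\frac L\pi\geq\frac{\ln\kappa}{2\pi},
\]
because $\int_{\mathbb R}\sech s\,ds=\pi$.
\end{proof}

\begin{rem}
By (\ref{eq:over}), $\Omega>1$ whenever $\kappa>1$. The worst case occurs in an ordinary situation: a uniform fault $\Lambda=\lambda I_m$ acting on the nominal pseudo-inverse gives $E(0)=(\lambda-1)I_r$. Optimizing over the scale of $p$ shows that $\Omega^{-2}$ is the minimum of $p^TKp$ over probability vectors. Thus $\Omega^2$ is the maximum diversity \cite{LeiMec16} of $K$, and can be read as the effective number of different learning speeds.
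\end{rem}

\subsection{Two sharp thresholds}
The factorization $B_vB$ in (\ref{eq:plant}) is chosen by the designer. Replacing $B$ by $(BB^T)^{-1/2}B$, and $B_v$ by $B_v(BB^T)^{1/2}$, makes the rows of $B$ orthonormal, a normalization also used in \cite{Alw08}. Commands and errors are then measured in the new coordinates.

\begin{assumption}\label{as:2}
$r\geq2$, $BB^T=I_r$, $\theta(0)=B$, $\Gamma=\gamma I_r$ and $\bar\mu=1$.
\end{assumption}

If every actuator keeps a fraction $\delta$ of its effectiveness, then $\delta I_r\preceq M\preceq I_r$. The fixed pseudo-inverse $u=B^Tv$ then guarantees $\|e\|\leq(1-\delta)\|v\|$ and $v^TB\Lambda u\geq0$. The next theorem decides when these guarantees survive adaptation. The polynomial $\omega^3+5\omega^2-8\omega+1$ is convex on $[0,1]$, with end values $1$ and $-1$. Let $\omega_1=0.13706\ldots$ be its only root there, and define
\begin{equation}\label{eq:deltas}
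\delta_1=1-\sqrt{1-\omega_1}=0.0710\ldots,\qquad\delta_2=1-2\sqrt{\sqrt5-2}=0.0282\ldots
\end{equation}

\begin{thm}\label{thm:thr}
Let Assumption \ref{as:2} hold, and let $M\succeq\delta I_r$ with $0<\delta<1$. For every $\gamma>0$, every command sequence, bounded or not, and every $k$:

\noindent(i) If $\delta\geq\delta_1$, then $\|e(k)\|\leq(1-\delta)\|v(k)\|$.

\noindent(ii) If $\delta\geq\delta_2$, then $\|e(k)\|\leq\|v(k)\|$, and hence $v^T(k)B\Lambda u(k)\geq0$.

\noindent Both constants are sharp for every $r\geq2$ and $\gamma>0$. For $B$ as in (\ref{eq:pairB}), there are a fault with $\delta I_m\preceq\Lambda\preceq I_m$ and a finite command sequence that give $\|e(k)\|>(1-\delta)\|v(k)\|$ if $\delta<\delta_1$, and $v^T(k)B\Lambda u(k)<0$ if $\delta<\delta_2$.
\end{thm}
\begin{proof}
Here $E(0)=M-I_r$, so Theorem \ref{thm:qp} applies with $a_i=1-\mu_i\in[0,b]$, where $b=1-\delta$. Every finite command sequence is admissible for some $\rho$, and $h$ increases to one as $\rho\to\infty$. Formula (\ref{eq:L}), applied to each pair of eigenvalues, shows that $|t_i-t_j|$ is nondecreasing in $h$. The elements of $K$ are therefore nonincreasing in $h$. Consequently, $\bar\Pi^2:=\sup_\rho\Pi^2$ is the value of (\ref{eq:qp}) at $h=1$, where
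\[
a_i=\tanh t_i,\qquad0\leq t_i\leq\bar t:=\artanh b.
\]

(i) By (\ref{eq:cert}) with $f=b\varphi_{\bar t}$, we have $\bar\Pi\leq b$ provided that
\begin{equation}\label{eq:cond1}
b\sech(\bar t-t)\geq\tanh t\quad\text{for all }0\leq t<\bar t.
\end{equation}
Suppose instead that (\ref{eq:cond1}) fails at $t$. In (\ref{eq:pairB}), take $\mu_1=\delta$ and $\mu_2=\cdots=\mu_r=1-\tanh t$. The vector $p=(b,\varepsilon,0,\ldots,0)$ gives
\[
\bar\Pi^2\geq b^2+2\varepsilon\big(\tanh t-b\sech(\bar t-t)\big)-\varepsilon^2>b^2
\]
for small $\varepsilon>0$. It remains to show that (\ref{eq:cond1}) is equivalent to $\delta\geq\delta_1$.

With $z=\tanh t$, we have $\sech^2(\bar t-t)=1-(b-z)^2/(1-bz)^2$. Squaring (\ref{eq:cond1}) and dividing by $b-z$ gives $(b+z)(1-bz)^2\geq b^2(b-z)$. In terms of $s=bz$ and $\omega=1-b^2$, this says that
\[
Q(s):=(b^2+s)(1-s)^2-b^2(b^2-s)=s(s-1)(s-\omega)+\omega(1-\omega)
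\]
is nonnegative on $[0,b^2)$. By the first expression, $Q\geq0$ on $[b^2,\infty)$ in any case. By the second, $Q(0)>0$ and $Q'>0$ on $(-\infty,0]$, so $Q$ has exactly one nonpositive root, which is negative and simple. Hence (\ref{eq:cond1}) fails if and only if $Q$ has three distinct real roots. The discriminant of $Q$ is
\[
4\omega(1-\omega)(\omega^3+5\omega^2-8\omega+1).
\]
It is positive if and only if $\omega<\omega_1$, that is, $\delta<\delta_1$.

(ii) Let $\tau=(\sqrt5-1)/2$, so that $\tau+\tau^2=1$, and let $S=\artanh\sqrt\tau$. Then $\sech S=\tau$ and $\tanh2S=2\tau^{3/2}=1-\delta_2$. Take
\[
f=\tau^{1/2}\varphi_{2S}+\tau^{5/2}\varphi_S,\qquad\|f\|^2=\tau+2\tau^4+\tau^5=1.
\]
For $t\in[0,2S]$, write $\tanh(t-S)=\sqrt\tau\,x$ with $|x|\leq1$, and let $R=\sqrt{1-\tau x^2}\in[\tau,1]$. The addition formulas give
\[
\langle f,\varphi_t\rangle=\sqrt\tau\,R\,\frac{1-\tau^3x}{1-\tau x},\qquad\tanh t=\sqrt\tau\,\frac{1+x}{1+\tau x}.
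\]
Let $J(x)=(1-\tau^3x)(1+\tau x)=1+\tau^2x-\tau^4x^2$. Since $(1+x)(1-\tau x)=J(x)-2\tau^2(1-R^2)$,
\[
\langle f,\varphi_t\rangle-\tanh t=\frac{\sqrt\tau\,(1-R)\big(2\tau^2(1+R)-J(x)\big)}{1-\tau^2x^2}.
\]
The function $J$ increases on $[-1,1]$, so $J(x)\leq J(1)=2\tau^2(1+\tau)\leq2\tau^2(1+R)$. The difference above is thus nonnegative. If $\delta\geq\delta_2$, then $\bar t\leq2S$, and (\ref{eq:cert}) gives $\bar\Pi\leq1$. It follows that $v^TB\Lambda u=\|v\|^2+v^Te\geq0$.

If $\delta<\delta_2$, take $\mu_1=\delta$ and $\mu_2=\cdots=\mu_r=1-\sqrt\tau$ in (\ref{eq:pairB}), so that $t_1>2S$ and $t_2=S$. For $p=(\tau^{1/2},\tau^{5/2},0,\ldots,0)$, we have $a^Tp>2\tau^2+\tau^3=1$ and $p^TKp<\|f\|^2=1$. Hence $\bar\Pi>1$, and for some finite $\rho$ there is a $y$ with $G(y)\preceq G(E(0))$ and $\|y\|>1$. By Theorem \ref{thm:main}, $E(k)$ can be brought arbitrarily close to $yq^T$ with $q=-y/\|y\|$. A command in the direction $q$ then makes $v^TB\Lambda u/\|v\|^2$ arbitrarily close to $1-\|y\|<0$.
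\end{proof}

\section{THE CLOSED LOOP}\label{sec:6}
In \cite{TohYil21}, the commands come from a regulator with integral action,
\begin{equation}\label{eq:ctrl}
x_I(k+1)=x_I(k)+\Delta t\big(\mathit{ref}(k)-Cx(k)\big),\qquad v(k)=-F_xx(k)-F_Ix_I(k),
\end{equation}
where $x_I\in\mathbb R^r$. With $\chi=[x^T\ x_I^T]^T$, $F=[F_x\ F_I]$, $\bar B=[B_v^T\ 0]^T$ and $B_r=[0\ \ \Delta tI_r]^T$, the loop is
\[
\chi(k+1)=A_c\chi(k)+\bar Be(k)+B_r\,\mathit{ref}(k),
\]
where the nominal matrix $A_c$ is assumed to have its eigenvalues inside the unit circle. Let $H(z)=F(zI-A_c)^{-1}\bar B$.

\begin{thm}\label{thm:loop}
(i) If $\chi(0)=0$, every finite command sequence with $v(0)=0$ is generated by some reference. The extremes found in Sections \ref{sec:4} and \ref{sec:5} are therefore approached in closed loop.

\noindent(ii) Let Assumption \ref{as:2} hold, with $M\succeq\delta I_r$, $\delta_1\leq\delta<1$ and $(1-\delta)\|H\|_{\mathcal H_\infty}<1$. There are $c>0$ and $\beta\in(0,1)$, independent of $\gamma$ and $\Lambda$, such that
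\[
\|\chi(k)\|\leq c\beta^k\|\chi(0)\|+c\sup_{j}\|\mathit{ref}(j)\|.
\]
No bound on $v$ is assumed.
\end{thm}
\begin{proof}
(i) If $F_I\zeta=0$, then $[0\ \ \zeta^T]^T$ is fixed by $A_c$, so $\zeta=0$. Thus $F_I$ is invertible. Since $x(k+1)$ does not depend on $\mathit{ref}(k)$, (\ref{eq:ctrl}) shows that $\mathit{ref}(k)$ can assign any value to $v(k+1)$. The initial zero command leaves $\theta$ unchanged.

(ii) By the strict bounded real lemma \cite{Zho96}, there are $P\succ0$ and $\beta\in(0,1)$ such that, for all $\chi$ and $e$,
\[
\|P^{1/2}(A_c\chi+\bar Be)\|^2\leq\beta^2\|P^{1/2}\chi\|^2+\|e\|^2-(1-\delta)^2\|F\chi\|^2.
\]
Along the solutions, the sum of the last two terms is nonpositive by Theorem \ref{thm:thr}(i). Therefore $\|P^{1/2}\chi(k+1)\|\leq\beta\|P^{1/2}\chi(k)\|+\|P^{1/2}B_r\,\mathit{ref}(k)\|$, and iteration gives the claim.
\end{proof}

\section{EXAMPLES}\label{sec:7}
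The numbers in this section are evaluations of the formulas above, not simulation results.

\subsection{ADMIRE model}
The allocation matrix of the aircraft model in \cite{TohYil21} is
\[
B=\begin{bmatrix}0&-1.584&1.584&0.2937\\0.8075&-0.6456&-0.6456&0.0013\\0&-0.1005&0.1005&-0.4113\end{bmatrix},
\]
and the fault considered there is $\Lambda=0.7I_4$. We start from the nominal pseudo-inverse and, unlike \cite{TohYil21}, use a scalar adaptation rate. Then $E(0)=-0.3I_3$. The eigenvalues of $BB^T$ are approximately $0.1814$, $1.486$ and $5.112$, so $\kappa\approx28.2$. By Theorem \ref{thm:over}, $\Pi=0.3\sqrt{2/(1+\sech L)}$ exactly.

Table \ref{tab:1} compares this value with two Lyapunov estimates. The function used in \cite{TohYil21} gives $\Pi^2\leq\mu_r\tr(E^T(0)M^{-1}E(0))$ in this example, and the nonincreasing function $\tr(E^TE)$ gives $\Pi\leq0.3\sqrt3$. By Theorem \ref{thm:thr}(i), the value in the last row is also an upper bound for every nonuniform fault of at most $30\%$.

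\begin{table}[h]
\centering
\begin{tabular}{lc}
\toprule
&Peak of $\|e\|/\|v\|$\\
\midrule
Bound from the Lyapunov function of \cite{TohYil21}&$1.71$\\
Bound from $\tr(E^TE)$&$0.520$\\
Exact value, $\bar\mu=\mu_r$ and $\rho\to\infty$&$0.377$\\
Exact value, $\rho\to0$&$0.363$\\
No adaptation&$0.300$\\
Exact value under Assumption \ref{as:2} (new coordinates)&$0.300$\\
\bottomrule
\end{tabular}
\caption{Peak relative allocation error after a uniform $30\%$ fault.\label{tab:1}}
\end{table}

\subsection{Moment reversal}
For a severe fault, a single held command is enough to cause a reversal. Under Assumption \ref{as:2}, take (\ref{eq:pairB}) with $r=2$, $\mu_1=0.01$, $\mu_2=0.2$ and $\gamma=\rho=1$. Hold $v=q=[1\ \ 1]^T/\sqrt2$ for ten samples. By (\ref{eq:T}),
\[
B\Lambda\theta^T(10)=M+(I_2-Z^{10})(I_2-M)qq^T,\qquad Z=\diag(0.995,\,0.9).
\]
The command $v(10)=[3\ \ {-1}]^T/\sqrt{10}$ then gives $v^TB\Lambda u\approx-0.0086$, whereas the fixed pseudo-inverse gives $0.029$.

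\section{Summary}\label{sec:8}
For a constant fault, at least two axes and amplitude-limited commands, the errors of the discrete adaptive allocator are dense in a convex set defined by one Gramian inequality. This gives the exact actuator peaks, the exact overshoot for a scalar adaptation rate, and two sharp fault thresholds for the orthonormalized design. The extremes are suprema over an unlimited horizon, and the time needed to approach them is not estimated. If the commands are also rate-limited, the upper bounds remain valid but need not be tight. Noise, actuator dynamics and saturation are not covered.

\end{document}
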